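# The Price of Ultraconservativeness in Online Category Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

An online topic-ranking algorithm is ultraconservative if it changes only the prototypes of topics that it has just misordered. With two topics this restriction costs nothing. We determine its cost with $k$ topics, for instances in $\mathbb R^n$ separated by a small margin $\gamma$. The optimal mistake bound rises from $\Theta(kn\log\frac1\gamma)$ to $\Theta(k^2n\log\frac1\gamma)$, even with one relevant topic per document and unlimited time and memory. The answer changes when the features are nonnegative, as they are in text. If documents have at most $m$ relevant topics and the dimension is large enough, the optimal bound is $\Theta((m+\sqrt k)\,kn\log\frac1\gamma)$. It is attained by an algorithm that deliberately sends misordered topics to the bottom of its ranking.

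## 1. Introduction

This paper concerns a rule that many online ranking algorithms obey. Consider a newswire with a hundred topics, each represented by a prototype vector. A document arrives, and the only flaw in the predicted ranking is that `trade` precedes `labour`. The MMP algorithms of Crammer and Singer (2003b) adjust these two prototypes and leave the other ninety-eight alone. Crammer and Singer (2003a,b) call such algorithms *ultraconservative*.

The notion extends that of a conservative algorithm, which changes its hypothesis only after a mistake. Any mistake bound can be achieved conservatively (Littlestone, 1988). We ask whether the same holds for the stronger rule, and if not, how many additional mistakes it costs.

Existing analyses do not reveal a cost. The bound for MMP is $2/\gamma^2$. Later analyses of multiclass and ranking Perceptrons also give bounds proportional to $1/\gamma^2$ (Shalev-Shwartz and Singer, 2007; Louche and Ralaivola, 2015; Chaudhuri and Tewari, 2015). When $n\ge1/\gamma^2$, this order is optimal for all algorithms (see, for instance, Beygelzimer et al., 2019). For small margins, however, cutting-plane methods need only a number of mistakes logarithmic in $1/\gamma$ (Maass and Turán, 1994). Such a method also gives the optimal bound for learning a fixed order from misordered pairs (Alon et al., 2026). These methods move the entire hypothesis after each mistake. We know of no earlier separation between ultraconservative and unrestricted mistake bounds.

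We show that for small margins the optimal number of mistakes is $kn\log(1/\gamma)$ times the following factor. The precise ranges of the parameters are given in Theorem 2.

| | Arbitrary instances | Nonnegative instances |
|---|---|---|
| Unrestricted | $\Theta(1)$ | $\Theta(1)$ |
| Ultraconservative | $\Theta(k)$ | $\Theta(m+\sqrt k)$ |

The factor $k$ comes from rigidity. Old examples can tie the prototypes together so that moving one requires moving most of the others, and an adversary can release them two at a time. The difficulty is that an algorithm may spoil some prototypes on purpose, in order to provoke a large error and gain access to the rest. We prove that this tactic cannot help with arbitrary instances. With nonnegative instances and few relevant topics it does help, and it leads to an optimal algorithm.

Sections 2 and 3 define the problem and state the result. Sections 4 and 5 present and analyze the algorithm. Sections 6–8 prove the lower bounds.

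## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$ be the set of topics, and fix $1\le m<k$. An example is a pair $(x,y)$, where $x\in\mathbb R^n$ has $\|x\|\le1$ and the set of relevant topics $y\subset\mathcal Y$ has $1\le|y|\le m$. A sequence of examples has *margin* $\gamma\in(0,1]$ if there are $w_1^*,\dots,w_k^*$ with $\sum_p\|w_p^*\|^2\le1$ such that every example satisfies

$$(w_r^*-w_s^*)\cdot x\ge\gamma\qquad(r\in y,\ s\notin y).$$

In the *signed model* there is no further condition. In the *nonnegative model* every coordinate of $x$ is nonnegative. The latter covers the tf-idf vectors used by Crammer and Singer (2003b), whose two corpora average only 1.24 and 3.2 relevant topics per document.

Prototypes $w_1,\dots,w_k$ give topic $p$ the score $w_p\cdot x$. As in that paper, the *error-set* of an example is

$$E=\{(r,s):\ r\in y,\ s\notin y,\ w_r\cdot x\le w_s\cdot x\}.$$

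A topic *appears* in $E$ if it belongs to one of its pairs. A *mistake* occurs when $E\ne\emptyset$. This is the loss IsErr.

## 3. Ultraconservative Learning of Topic Ranking

On each round an algorithm holds $k$ prototypes, receives an example, and then chooses its next prototypes. Algorithms are deterministic. They may know $k,n,m,\gamma$, remember all past examples, and perform any computation.

**Definition 1 (Crammer and Singer, 2003b)** *An algorithm is ultraconservative if it changes $w_p$ only on rounds in which $p$ appears in the error-set.*

Let $M$ be the smallest worst-case number of mistakes of any algorithm on sequences with margin $\gamma$ in the signed model. Let $M_{\rm uc}$ be the same quantity for ultraconservative algorithms. We write $M^+$ and $M^+_{\rm uc}$ for the nonnegative model, and put $L=\ln(1/\gamma)$. Constants hidden by $O,\Omega,\Theta$ are absolute unless indicated otherwise.

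**Theorem 2 (Optimal mistake bounds)** *There are constants $c_0,C>0$ such that the following hold whenever $1\le m<k$, $n\ge2k$ and $\gamma\le c_0n^{-9}$.*

*(a) Both $M$ and $M^+$ are $\Theta(knL)$.*

*(b) $M_{\rm uc}=\Theta(k^2nL)$.*

*(c) $M_{\rm uc}^+=O((m+\sqrt k)knL)$. This bound is tight if $m\ge\sqrt k$ or $n\ge k^{C\sqrt k}$.*

*(d) For every $\varepsilon\in(0,\frac12)$ there is $C_\varepsilon$ such that $M_{\rm uc}^+=\Omega((m+k^{1/2-\varepsilon})knL)$ if $n\ge k^{C_\varepsilon}$.*

We use one outside result, the log-concave form of Grünbaum's inequality (Lovász and Vempala, 2007): *under a log-concave probability density on a Euclidean space, every closed halfspace containing the mean has probability at least $1/e$.*

The upper bounds in (a) and (b) follow from the classical center-of-gravity method and a simple simulation.

**Proposition 3** *We have $M^+\le M\le3kn\ln(4/\gamma)$ and $M_{\rm uc}\le(k-1)M$.*

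**Proof** Let $Q\subset\mathbb R^n$ be the ball of radius 2 about the origin. Start with the body $Q^k$ and predict with its centroid. After a mistake, choose $(r,s)\in E$ and intersect the body with the halfspace $(w_r-w_s)\cdot x\ge0$. Each mistake removes at least a $1/e$ fraction of the volume. The product of the balls of radius $\gamma/2$ about the $w_p^*$ is never cut, and it has relative volume $(\gamma/4)^{kn}$. This gives the first bound.

For the second, simulate an optimal algorithm $\mathcal A$, starting from its initial prototypes. After each of our mistakes, pass the example to $\mathcal A$ if its prototypes also err. In either case, then copy its prototypes for all topics appearing in our error-set. At most $M$ examples are passed on. After each of them, at most $k-2$ of our prototypes differ from those of $\mathcal A$, and every other mistake reduces this number. ∎

## 4. An Algorithm for Nonnegative Instances

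The simulation may spend $k-1$ mistakes on one cut. To improve on it we need to replace many prototypes at once, and to draw more progress from each group of mistakes.

The first need is met by the prototype $-3\cdot\mathbf 1$, where $\mathbf 1$ is the all-ones vector. On a nonzero nonnegative instance it scores strictly below every prototype in $Q$. We call a topic with this prototype *dormant*. As soon as a dormant topic is relevant, all non-relevant topics appear in the error-set.

For the second need we keep a separate version space for every nonempty set of topics $S$. Give $S$ the weight

$$\lambda_S=k\,q^{|S|}(1-q)^{k-|S|}+m\,[S=\mathcal Y],\qquad q=k^{-1/2},$$

where the bracket is an indicator. Then

$$\sum_S\lambda_S|S|=(\sqrt k+m)k.\tag{1}$$

The first term of $\lambda_S$ samples about $\sqrt k$ topics, which is just enough to catch a pair from a large matching. This sampling idea is taken from Katz and Trevisan (2000).

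Let $\mathcal C$ be a list of triples $(r,s,x)$, each recording that $r$ was relevant and $s$ was not for the instance $x$. Define

$$K_S=\{w\in Q^S:\ (w_r-w_s)\cdot x\ge0\text{ for all }(r,s,x)\in\mathcal C\text{ with }r,s\in S\}.$$

The centroids of these bodies may disagree about a topic, so we tilt their distributions until the means agree. A family of vectors $\phi_S=(\phi_{S,p})_{p\in S}$, with $\phi_{S,p}\in\mathbb R^n$, is *balanced* if $\sum_{S\ni p}\lambda_S\phi_{S,p}=0$ for every $p$. With $\pi_S$ the uniform probability measure on $Q^S$, put

$$\Psi(\mathcal C)=\min_{\phi\text{ balanced}}\ \sum_S\lambda_S\ln\int_{K_S}e^{\phi_S\cdot w}\,d\pi_S(w).\tag{2}$$

At a minimizer, let $\mu_S$ be the distribution on $K_S$ with density proportional to $e^{\phi_S\cdot w}$. Lemma 4 shows that the mean $c_p$ of $w_p$ under $\mu_S$ is the same for all $S\ni p$. We call $c=(c_1,\dots,c_k)$ the *center* of $\mathcal C$. This way of reconciling local distributions is familiar from variational inference (Wainwright et al., 2005).

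> **Initialize:** $\mathcal C=\emptyset$. Let $c$ be its center. Set $w_p=c_p$ and mark $p$ *current* for every $p$.
>
> **Loop:** Get $(x,y)$ and compute $E$. If $E\neq\emptyset$, perform the first applicable step.
>
> 1. If a relevant topic is dormant, replace $c$ by the center of $\mathcal C$. For each $p$ appearing in $E$, set $w_p=c_p$ and mark $p$ current. Mark all other topics *stale*.
> 2. If a stale topic $p$ appears in $E$, set $w_p=c_p$ and mark it current.
> 3. Choose $(r,s)\in E$ and append $(r,s,x)$ to $\mathcal C$. Set $w_r=w_s=-3\cdot\mathbf 1$ and mark both *dormant*.

Figure 1: An ultraconservative algorithm for nonnegative instances.

## 5. Analysis

We first check that the center exists and bound the range of the potential.

**Lemma 4** *On a sequence with margin $\gamma$, the minimum in (2) is attained, the means of the $\mu_S$ agree, and*

$$-(\sqrt k+m)kn\ln(4/\gamma)\le\Psi(\mathcal C)\le0.$$

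**Proof** The choice $\phi=0$ gives the upper bound. By balance, replacing $w$ with $w-w_S^*$ in every exponent leaves the objective unchanged. The body $K_S$ contains the product of the balls of radius $\gamma/2$ about the $w_p^*$, $p\in S$. This product is symmetric about $w_S^*$. Hence each modified integral is at least $(\gamma/4)^{n|S|}$, and it tends to infinity with $\|\phi_S\|$. This proves attainment and, by (1), the lower bound.

For distinct $S,S'$ containing $p$, adding $v/\lambda_S$ to $\phi_{S,p}$ and subtracting $v/\lambda_{S'}$ from $\phi_{S',p}$ preserves balance. The gradient of the objective in $v$ is $\mathbb E_{\mu_S}w_p-\mathbb E_{\mu_{S'}}w_p$, and it vanishes at a minimizer. ∎

**Theorem 5 (Mistake bound)** *For all $k,n,m,\gamma$, the algorithm of Figure 1 makes at most $4(\sqrt k+m)kn\ln(4/\gamma)$ mistakes in the nonnegative model.*

**Proof** Divide the run into epochs, each ending with Step 1. In that step, all non-relevant topics and all dormant topics appear in $E$. Every epoch therefore starts with no dormant topics and at most $m-1$ stale ones. Topics that are not dormant always have prototypes in $Q$.

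In Step 3 no relevant topic is dormant, so no dormant topic appears in $E$. Thus $r$ and $s$ are current, and

$$(c_r-c_s)\cdot x\le0.\tag{3}$$

Both remain dormant until the epoch ends, so the pairs recorded during an epoch are disjoint. A complete epoch records $j$ pairs, where $1\le j\le k/2$, and contains at most $j+m$ mistakes.

Fix the minimizer $\phi$ from the start of such an epoch. If $S$ contains a recorded pair, then (3) and Grünbaum's inequality show that the new constraints multiply its integral by at most $1-1/e$. No other integral increases. Since the pairs are disjoint, the sets containing one of them have total weight

$$k\bigl(1-(1-1/k)^j\bigr)+m\ \ge\ j-\frac{j^2}{2k}+m\ \ge\ \tfrac34(j+m).$$

As $\frac34\ln\frac e{e-1}>\frac13$, the potential drops by at least $(j+m)/3$. By Lemma 4, the complete epochs contain at most $3(\sqrt k+m)kn\ln(4/\gamma)$ mistakes. An unfinished epoch adds at most $k/2+m$. ∎

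## 6. An Adversary

All our lower bounds use the same adversary with different families of targets. From now on the hypotheses of Theorem 2 are in force. Put

$$d=n-k-1\ge n/4,\qquad\delta=\frac1{100kn},\qquad g=4\sqrt{kn}\,\gamma.$$

By the choice of $c_0$, we may assume that $k^2g$ is smaller than any required absolute constant.

A *code* with $N$ parameters consists of linear maps $u_1,\dots,u_k:\mathbb R^N\to\mathbb R^d$, where the coefficients of each coordinate have total absolute value at most $k$. For $\theta\in[0,\delta]^N$ and a point $(\xi,z)\in[-1,1]^k\times[-1,1]^d$, define the true scores

$$F_p(\xi,z)=\xi_p+u_p(\theta)\cdot z.$$

Note that $|u_p(\theta)\cdot z|\le0.01$.

We present this point as the instance $(\xi,z,0)/(2\sqrt n)$ in the signed model, and as $(\xi+\mathbf 1,z+\mathbf 1,1)/(2\sqrt n)$ in the nonnegative model. The prototypes

$$w_p^*=(e_p,\ u_p(\theta),\ -1-u_p(\theta)\cdot\mathbf 1)/\sqrt{3k}$$

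satisfy $\sum_p\|w_p^*\|^2\le1$ and give the scores $F_p/(2\sqrt{3kn})$ in both models. A gap of $g$ between true scores thus yields margin $\gamma$. The algorithm's scores are linear functions of $(\xi,z)$ in the signed model and affine functions in the nonnegative model. We omit $z$ when it is zero, and write $\xi^{rs}=(e_r+e_s)/2$.

The adversary keeps a shrinking box $\Theta$, initially $[0,\delta]^N$. An example is *safe* if $F_r-F_s\ge g$ for all $r\in y$, $s\notin y$ and $\theta\in\Theta$. Only safe examples are presented, so the sequence has margin $\gamma$.

Prototypes are *settled* if they err on no safe example. Before each phase, the adversary presents safe examples on which the algorithm errs for as long as any exist. If this never stops, the number of mistakes is unbounded. We may therefore assume that each phase starts with settled prototypes.

Call $z\in[-1,1]^d$ *neutral* for $(r,s)$ if $(u_r(\theta)-u_s(\theta))\cdot z=0$ for all $\theta$.

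**Lemma 6** *After a positive rescaling and the subtraction of a common function, the scores of settled prototypes have the form*

$$f_p(\xi,z)=\xi_p+\hat u_p\cdot z+O(g),\qquad|\hat u_p\cdot z|\le0.04.$$

*The common function is affine, and is linear in the signed model. If $z$ is neutral for $(r,s)$, then $(\hat u_r-\hat u_s)\cdot z=O(g)$.*

**Proof** Fix $r\ne1$ and let $\beta_r$ be the coefficient of $\xi_r$ in $f_r-f_1$. Suppose that $\xi_r=\xi_1$ and $\|\xi-\xi^{r1}\|_\infty\le1/8$. The points $\xi+ge_r$ and $\xi-ge_r$ are safe with labels $\{r\}$ and $\{1\}$ respectively. Hence $\beta_r>0$ and $|f_r(\xi)-f_1(\xi)|<g\beta_r$.

Every point of the cube with $\xi_r=\xi_1$ equals $12\xi'-11\xi^{r1}$ for a point $\xi'$ of the kind just considered. It follows that, throughout the cube,

$$|f_r(\xi)-f_1(\xi)-\beta_r(\xi_r-\xi_1)|\le23g\beta_r.$$

For distinct $r,p\neq1$, the safe example $(\xi^{rp}+ge_r,\{r\})$ now gives $\beta_r\ge(1-O(g))\beta_p$. Rescale so that $\beta_2=1$ and subtract $f_1-\xi_1$. This gives the stated form, with $\hat u_1=0$.

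The points $(\xi^{p1}\pm0.03e_p,z)$ are safe with labels $\{p\}$ and $\{1\}$, so $|\hat u_p\cdot z|\le0.03+O(g)$. For neutral $z$, the points $(\xi^{rs}\pm ge_r,z)$ are safe with labels $\{r\}$ and $\{s\}$, which gives the last claim. ∎

A pair $(r,s)$ *decodes* $\theta_t$ if some $z\in[-1,1]^d$ satisfies $(u_r(\theta)-u_s(\theta))\cdot z=\theta_t$ for all $\theta$. Each phase begins with the following cut, in which $C_0$ is a large absolute constant.

**Lemma 7** *Suppose that the prototypes are settled and the $t$-th side of $\Theta$ has length $\ell\ge C_0k^5g$. Let $P$ be a set of pairs that decode $\theta_t$. That side can be shrunk to length $\ell/4$ so that, for at least half of the pairs in $P$, there is a safe example with these properties:*

- *Its only relevant topic belongs to the pair.*
- *Under $f$, the other topic of the pair scores at least $\ell/10$ higher.*
- *Under $f$, all remaining topics score at least $1/4$ below both.*

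**Proof** For $(r,s)\in P$ with decoding vector $z$, let $x_{rs}(\sigma)=(\xi^{rs}-\sigma e_r,z)$. At this point $F_r-F_s=\theta_t-\sigma$. Let $\sigma_0$ be the midpoint of the side.

If $f_r\le f_s$ at $x_{rs}(\sigma_0)$ for at least half of the pairs, keep the top quarter of the side. For these pairs use $x_{rs}(\sigma_0+\ell/8)$ with label $\{r\}$. Otherwise keep the bottom quarter, and for the pairs with $f_r>f_s$ use $x_{rs}(\sigma_0-\ell/8)$ with label $\{s\}$.

These examples are safe. By Lemma 6, each pair is misordered by at least $\ell/8-O(g)$, both its scores exceed $0.4$, and all other scores are below $0.05$. ∎

If $c_0$ is small enough, then

$$\frac{\delta}{C_0k^5g}\ge\frac1{400C_0n^8\gamma}\ge\gamma^{-1/9},$$

so every side can be cut $\Omega(L)$ times. Consequently, if a phase on any parameter can force $J$ mistakes, the adversary forces a total of

$$\Omega(JNL).\tag{4}$$

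For a first application, take $u_1=0$ and let all coordinates of $u_2,\dots,u_k$ be separate parameters. Then $N=(k-1)d$, and Lemma 7 gives $J=1$ against any algorithm. This completes the proof of Theorem 2(a).

## 7. Rigid Prototypes

We next show that spoiling prototypes cannot prevent small error-sets. In the following lemma, $U$ is a set of topics whose prototypes have not yet changed during the phase.

**Lemma 8** *Let $f$ be settled and normalized as in Lemma 6. Let $U$ be a set of at least three topics, with $|U|\le m$ in the nonnegative model. Let $h$ be the scores of any prototypes, under the same normalization, with $h_p=f_p$ for $p\in U$. Call a safe example* cheap *if $h$ errs on it and at most two topics of $U$ appear in its error-set.*

*If there is no cheap example, then every $r\notin U$ satisfies*

$$h_r(\xi,z)=\xi_r+u_r'\cdot z+O(kg),$$

*where $(u_r'-\hat u_r)\cdot z=O(kg)$ whenever $z$ is neutral for $(r,s)$ with $s\in U$.*

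**Proof** We begin with an observation.

(∗) *The scores $h$ are correct on every safe example with $y\subseteq U$ and $|y|\le2$.*

Indeed, pairs within $U$ are correctly ordered, so a mistake on such an example would be cheap.

Write $h_r(\xi,z)=b+a\cdot\xi+u_r'\cdot z$ and $\Lambda=1+\|a\|_\infty$. Suppose that $\xi\in[-\frac12,\frac12]^k$ has a largest coordinate at $s\in U$. Applying (∗) to $(\xi+ge_s,\{s\})$ gives

$$b+a\cdot\xi\le\xi_s+O(g\Lambda).\tag{5}$$

*The constant term.* We claim that $b=O(g\Lambda)$. In the signed model $b=0$. In the nonnegative model, (5) at $\xi=0$ bounds $b$ from above. For the lower bound, fix distinct $s,s'\in U$ and put $U'=U\setminus\{s,s'\}$. For $p\in U'$, the point

$$\zeta^p=\tfrac12e_p+ge_r+2ge_{s'}$$

is safe with label $\{p,s'\}$. By (∗), every topic outside $U$ scores at most $O(g)$ there. The same therefore holds at the average $\zeta$ of these points.

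The point $\zeta$ is safe with label $U'\cup\{r,s'\}$, which has size $|U|\le m$. The topics of $U'$ score at least $1/(2k)-O(g)$ at $\zeta$, above every non-relevant topic. Only $s$ and $s'$ from $U$ can appear in the error-set, so there is no mistake. Thus $h_r(\zeta)>f_s(\zeta)\ge-O(g)$, and $h_r(\zeta^p)\ge-O(g)$ for some $p\in U'$. For this $p$,

$$b+a_p/2\ge-O(g\Lambda).$$

Applying (∗) to $(e_p+ge_{s'},\{p,s'\})$ gives $b+a_p\le O(g\Lambda)$. Together these inequalities give $b\ge-O(g\Lambda)$, as claimed.

*The coefficients of $\xi$.* Substituting $\xi=-e_p/2$ and $\xi=\pm\mathbf 1/2$ in (5) gives

$$a_p\ge-O(g\Lambda)\ \text{ for all }p,\qquad\sum_pa_p=1+O(g\Lambda).\tag{6}$$

Hence $\Lambda\le2+O(kg\Lambda)$, and so $\Lambda\le3$.

Let $s\in U$ maximize $a_s$, and write $V=\mathcal Y\setminus U$ and $a(V)=\sum_{p\in V}a_p$. By (6), $a(V)+|U|a_s\ge1-O(g)$ and $a(V)\ge-O(kg)$. Therefore

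$$a(V)+a_s\ge\frac{1-O(k^2g)}{|U|}\ge\frac1{2k}.$$

For any $s'\in U$, the point

$$\xi=\tfrac14\mathbf 1_{V\cup\{s,s'\}}+\tfrac14(e_r+e_{s'})+ge_r$$

is safe with label $\{r\}$. Here $h_r\ge1/(8k)-O(g)$, while the topics of $U\setminus\{s,s'\}$ score $O(g)$. A mistake would again be cheap. Consequently,

$$\tfrac12-O(g)\le f_{s'}(\xi)<h_r(\xi)\le\tfrac14+\tfrac14(a_r+a_{s'})+O(kg).$$

So $a_r+a_{s'}\ge1-O(kg)$ for every $s'\in U$. For distinct $s',s''\in U$, (6) also gives $a_r+a_{s'}+a_{s''}\le1+O(kg)$. It follows that $a_r\ge1-O(kg)$, and then (6) yields $\|a-e_r\|_1=O(kg)$. This proves the stated form of $h_r$.

*The coefficients of $z$.* If $z$ is neutral for $(r,s)$ with $s\in U$, both points $(\xi^{rs}+ge_s,\pm z)$ are safe with label $\{s\}$. By (∗), $(u_r'-\hat u_s)\cdot z=O(kg)$. The last claim of Lemma 6 finishes the proof. ∎

We need a code with many parameters in which the neutral directions determine each prototype. We use the infinitesimal rotations of a point configuration, a standard object in rigidity theory.

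**Lemma 9** *Let $\kappa\ge20$ and $D=\lfloor\kappa/10\rfloor$. There are $v_1,\dots,v_\kappa\in[0,1]^D$, including $0,e_1,\dots,e_D$, such that for every $r$ and every $\Delta\ne0$, at most $\kappa/2$ indices $s$ satisfy*

$$|\Delta\cdot(v_r-v_s)|\le\kappa^{-4}\|\Delta\|_\infty.$$

**Proof** Choose the remaining points independently and uniformly, and put $\eta=\kappa^{-4}$. Normalize $\|\Delta\|_\infty=1$. Rounding $\Delta$ to the grid of spacing $\eta/D$ preserves this norm and changes each inner product by at most $\eta$. There are at most $(3D/\eta)^D$ rounded vectors.

Given $v_r$ and a rounded vector, another random point gives an inner product in $[-2\eta,2\eta]$ with probability at most $4\eta$. The probability that $3D$ such points exist, for some $r$ and some rounded vector, is at most

$$\kappa(3D/\eta)^D(4\eta\kappa)^{3D}\le\kappa(20\kappa^{-4})^D<1.$$

Outside this event, at most $4D+1\le\kappa/2$ indices qualify, counting $r$ and the prescribed points. ∎

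**Theorem 10** *Under the hypotheses of Theorem 2, $M_{\rm uc}=\Omega(k^2nL)$ and $M_{\rm uc}^+=\Omega(mknL)$.*

**Proof** Put $\kappa=k$ in the signed model and $\kappa=m$ in the nonnegative model. If $\kappa<20$, the claim follows from Theorem 2(a). Otherwise form $\lfloor k/\kappa\rfloor$ disjoint groups of $\kappa$ topics, and assign the points of Lemma 9 to the topics of each group. Divide the coordinates of $z$ into $B=\lfloor d/D\rfloor$ blocks of size $D$.

For each group $G$, take skew-symmetric $D\times D$ matrices $A^{G,1},\dots,A^{G,B}$ whose entries above the diagonal are separate parameters. Set

$$u_p=(A^{G,1}v_p,\dots,A^{G,B}v_p)\qquad(p\in G),$$

with zeros for unused topics and coordinates. This code has

$$N=\lfloor k/\kappa\rfloor\,B\,D(D-1)/2=\Omega(kn)$$

parameters. The entry $(i,l)$ of $A^{G,j}$ is decoded by the topics of $G$ with points $e_l$ and $0$, using $z=e_i$ in block $j$. By skew-symmetry, the vector $v_r-v_s$, placed in any block, is neutral for $r,s\in G$.

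Consider a phase on a parameter of $G$. Apply Lemma 7 to its decoding pair, and let $x^*$ be the resulting example. Let $U$ be the set of topics of $G$ that have not yet appeared in an error-set during the phase. An ultraconservative algorithm has not changed their prototypes. We claim that, while $|U|>\kappa/2$, its current scores $h$ admit a cheap example.

Suppose not. Examples that were safe before the cut are still safe, so Lemma 8 applies with the box as it was before the cut. Take $r\in G\setminus U$ and any block $\Delta$ of $u_r'-\hat u_r$. Then $\Delta\cdot(v_r-v_s)=O(kg)$ for all $s\in U$, and Lemma 9 gives $\|\Delta\|_\infty=O(k^5g)$. The $z$-part of $x^*$ is a coordinate vector, so

$$h_r(x^*)=f_r(x^*)+O(k^5g)\qquad\text{for every }r\in G.$$

For large $C_0$, the decoding pair is still misordered on $x^*$, and all other topics of $G$ still score below it. Thus $x^*$ is cheap, a contradiction.

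Each cheap example removes at most two topics from $U$, so the phase forces $J\ge\kappa/4$ mistakes. The theorem follows from (4). ∎

This proves Theorem 2(b), and also (c) when $m\ge\sqrt k$.

## 8. Refined Analysis for Few Relevant Topics

It remains to show that the term $\sqrt k$ is necessary. For this we let many disjoint pairs depend on the same parameter, so that each pair has to be corrected separately.

**Lemma 11** *Suppose that each of the $N$ parameters of a code is decoded by $\nu$ disjoint pairs. Then $M_{\rm uc}^+=\Omega(\nu NL)$, even for $m=1$.*

**Proof** In each phase, Lemma 7 supplies examples for at least $\nu/2$ disjoint pairs. Present them in turn. By induction, when we reach a pair only the topics of earlier pairs can have changed. The pair is therefore still misordered, and only its topics and those of earlier pairs can appear in the error-set. Hence $J\ge\nu/2$ in (4). ∎

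Such a code is a two-query locally decodable code in the sense of Katz and Trevisan (2000), with real vectors as symbols. We obtain one by adapting the coded caching scheme of Maddah-Ali and Niesen (2014). Half of the topics act as caches and half as broadcasts. Sets with small intersections reduce the dimension. (Shanmugam et al., 2017, give a different caching scheme of polynomial size.) The code serves only as a tool here, and we include its proof for completeness.

**Lemma 12** *Let $\nu=\lfloor k/2\rfloor$. There are codes in which every parameter is decoded by $\nu$ disjoint pairs, with $N=\Omega(\sqrt k\,n)$ if $n\ge k^{C\sqrt k}$, and with $N=\Omega(k^{1/2-\varepsilon}n)$ if $n\ge k^{C_\varepsilon}$.*

**Proof** Let $I_a$, for $a\in\mathbb Z_\nu$, be sets of $\omega$ variables out of $D$, any two of which share at most $i<\omega$ variables. Let $X_a$ be the product of the variables in $I_a$. Write $N_T$ for the number of monomials of degree $T$, so that

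$$N_{T+1}/N_T=(T+D)/(T+1).\tag{7}$$

The parameters are the coefficients of homogeneous polynomials $P_j$, $j\in\mathbb Z_\nu$, of degree $T\ge\omega$. Name $2\nu$ of the topics $r_a$ and $s_b$, with $a,b\in\mathbb Z_\nu$, and use two blocks of coordinates.

- The first block of $u_{s_b}$ lists the coefficients of $\sum_aX_aP_{a+b}$.
- The second block of $u_{r_a}$ lists, for every $P_j$, the coefficients of the monomials that contain at least $\omega-i$ distinct variables of $I_a$.

All other entries are zero. Each coordinate is a sum of at most $\nu$ parameters, and the number of coordinates needed is at most

$$d_0=N_{T+\omega}+\nu\binom\omega iN_{T-\omega+i}.$$

Let $\theta_t$ be the coefficient of a monomial $Z$ in $P_j$. Fix $a$ and set $b=j-a$. The coefficient of $X_aZ$ listed by $s_b$ equals $\theta_t$ plus coefficients of monomials $X_aZ/X_{a'}$ in the polynomials $P_{a'+b}$, with $a'\ne a$. Each such monomial contains all variables of $I_a\setminus I_{a'}$, so $r_a$ lists its coefficient. Let $z$ be the indicator vector of all these coordinates. Then $(u_{s_b}-u_{r_a})\cdot z=\theta_t$. As $a$ varies we obtain $\nu$ disjoint decoding pairs.

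If $d\ge d_0$, concatenating $\lfloor d/d_0\rfloor$ independent copies gives $N=\Omega(n/\rho)$, where

$$\rho=\frac{d_0}{\nu N_T}=\frac{N_{T+\omega}}{\nu N_T}+\binom\omega i\frac{N_{T-\omega+i}}{N_T}.$$

For the first claim take $D=\nu$, distinct singletons $I_a$, $i=0$ and $T=\lceil\sqrt\nu\rceil$. Then $\rho=O(\nu^{-1/2})$ by (7), and $d_0\le2\nu^{T+1}=k^{O(\sqrt k)}$.

For the second, choose $\alpha\in(0,\frac12)$ with $H(\alpha)+\alpha\le2\varepsilon$, where $H$ is the binary entropy. Put

$$\omega=\lfloor\tfrac12\log_2\nu\rfloor+1,\qquad i=\lfloor\alpha\omega\rfloor,\qquad R=\lceil8^{1/\alpha}\rceil.$$

A word in $\{1,\dots,R\}^\omega$ agrees in more than $i$ places with at most $2^\omega R^{\omega-i-1}$ words. Greedy selection therefore gives at least $R^{i+1}/2^\omega\ge4^\omega\ge\nu$ words with pairwise agreement at most $i$. The graphs of $\nu$ of these words are suitable sets $I_a$ on $D=R\omega$ variables.

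Take $T=D-2$. The ratio in (7) is at least 2 at degrees below $T$, and at most 2 from $T$ onward. Hence

$$\rho\le\frac{2^\omega}\nu+2^{(H(\alpha)+\alpha-1)\omega}=O(\nu^{-1/2+\varepsilon}).$$

Finally, $d_0\le(\nu+1)2^\omega4^D$, which is polynomial in $k$ for fixed $\varepsilon$. ∎

Lemmas 11 and 12 give the lower bounds $\Omega(k^{3/2}nL)$ and $\Omega(k^{3/2-\varepsilon}nL)$ in the respective ranges of $n$. Together with Theorems 5 and 10, this completes the proof of Theorem 2.

## 9. Summary and Discussion

Unlike conservativeness, ultraconservativeness has a price. When $n\ge1/\gamma^2$, MMP is optimal up to a constant. For small margins, the restriction multiplies the optimal mistake bound by $\Theta(k)$, the largest order that Proposition 3 permits. This holds for $m=1$, so it also applies to the original multiclass definition. Nonnegative features reduce the factor to $\Theta(m+\sqrt k)$ in high dimension, although they do not change the order of the unrestricted bound.

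These are worst-case results about mistakes, and we have not attempted to make the algorithm of Figure 1 efficient. Three questions remain: the price for margins between $n^{-9}$ and $n^{-1/2}$, the price for randomized algorithms against an oblivious adversary, and whether the loss of $k^\varepsilon$ in polynomial dimension can be removed.
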